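# Minimax Optimal Discriminators for Robust Mean Estimation Are Shallow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a generative adversarial network (GAN) estimates a Gaussian mean at the minimax rate under Huber contamination depends on its discriminators. Wu et al. (2020) asked for a necessary and sufficient condition on the discriminator class. We give one for translation invariant classes, when the integral probability metric objective is minimized to any fixed relative accuracy. We then show that the condition is rigid. If an optimal class is also rotation invariant, each of its members is within $O(k^{-1/2})$ of a function of $k$ linear forms and the distance to the mean. In high dimensions, each member is close to a two-layer sigmoid network of dimension-free size whose output weights depend on that distance. No smoothness or architecture is assumed. The proof rests on an inverse theorem for the orthogonal group, which also implies that a rotation equivariant learner with $n$ binary labels in dimension $p$ can only learn functions that depend on the norm and $O(n/p)$ directions.

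## 1 Introduction

In the contamination model of Huber (1964), one observes independent samples

$$X_1,\dots,X_n\sim\mathbb Q=(1-\epsilon)\mathbb P_\theta+\epsilon\mathbb H,\qquad \mathbb P_\theta=\mathcal N(\theta,I_p),\tag{1}$$

where nothing is known about $\mathbb H$. The minimax Euclidean error for $\theta$ has order $\sqrt{p/n}+\epsilon$ (Chen et al., 2018). Gao et al. (2019) found that GANs with two-layer sigmoid discriminators attain this rate. Wu et al. (2020) extended this to the $f$-GAN family. They also proved that MMD-GAN with a Gaussian kernel loses a factor $\sqrt p$, and observed a similar loss numerically for Wasserstein GAN. They suggested that bounded range is essential and that small complexity may harm robustness, and they asked for a characterization of the optimal classes.

The literature offers sufficient conditions and analyses of particular classes. The basic argument goes back to Donoho and Liu (1988), and GAN versions were developed by Zhu et al. (2019), Bai et al. (2019) and Wang and Tan (2022). We know of no earlier result describing what every optimal class must look like. In particular, it was unclear whether shallow networks are one convenient choice among many or are forced by the statistical problem.

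Our results are as follows.

- A translation invariant class is minimax optimal if and only if it is bounded, detects every shift of the mean, and has complexity $O(\sqrt{p/n})$ (Theorem 1). Smaller complexity destroys robustness, which excludes all translation invariant kernels.
- In a rotation invariant optimal class, every discriminator is close to a shallow network, and we find the sharp rate of approximation by functions of few directions (Theorem 2).
- A function that is nearly unchanged by an $e^{-kp}$ fraction of all rotations essentially depends on the norm and $O(k)$ directions (Theorem 3).
- This gives a sample complexity lower bound for every target function and every rotation equivariant learner (Theorem 4).

All proofs are in the appendix.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\sigma$ for the logistic sigmoid, and $C$ for absolute constants. The symbol $\asymp$ hides absolute constants. For a class $\mathcal T$ of Borel functions and a signed measure $\nu$, let $\|\nu\|_{\mathcal T}=\sup_{T\in\mathcal T}|\int T\,\mathrm d\nu|$. Such suprema are assumed measurable.

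**Assumption 1.** *The class $\mathcal T$ is closed under translations $T\mapsto T(\cdot+t)$ and contains a nonconstant function. The envelope $\sup_T|T(x)-T(0)|$ grows at most polynomially.*

We call $\mathcal T$ *rotation invariant* if it is also closed under $T\mapsto RT:=T\circ R^{-1}$ for $R\in O(p)$. The networks, the Gaussian kernel ball and the Lipschitz ball in Sections 3–5 of Wu et al. (2020) have both invariances.

Let $\hat{\mathbb Q}_n$ be the empirical measure of (1). The GAN objective is

$$L(\eta)=\|\hat{\mathbb Q}_n-\mathbb P_\eta\|_{\mathcal T}.\tag{2}$$

This also describes the $f$-GANs of Wu et al. (2020) to first order. Their discriminators have the form $g(\kappa T)$ with $\kappa$ of the order of the minimax rate, and their objective expands as $g'(0)\kappa L(\eta)+O(\kappa^2)$.

For a tolerance $\tau\in(0,1]$, the set of solutions is

$$\mathcal S_\tau=\{\eta: L(\eta)\le(1+\tau)\inf L\}.$$

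**Definition 1.** *Let $K\ge1$. The class $\mathcal T$ is $(K,\tau)$-optimal if the following holds whenever $r:=K(\sqrt{p/n}+\epsilon)\le1$. For all $\theta$ and $\mathbb H$, with probability at least $2/3$, the set $\mathcal S_\tau$ is nonempty and lies within distance $r$ of $\theta$. A sequence of classes, one for each dimension, is minimax optimal if this holds with $K$ and $\tau$ independent of $p$.*

A positive tolerance reflects the fact that training is never exact. It is also what makes this a question about discriminators, because exact minimizers can imitate any estimator. Call a sample *regular* if more than half of its points occur exactly once. In (1) this holds almost surely when the outliers are a minority. Put $\operatorname{osc}T=\sup T-\inf T$.

**Proposition 1.** *Let $\hat\theta$ be an estimator that is symmetric in the sample and equivariant under Euclidean motions. Every translation and rotation invariant class with oscillations at most $1$ is contained in another such class, with oscillations at most $6$, for which $\hat\theta$ is the unique minimizer of (2) on every regular sample.*

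Thus any bounded invariant class can be enlarged so that its exact minimizer is Tukey's median, and also so that it is the sample mean.

## 3 Minimax Optimal Classes

Let $\hat{\mathbb P}_n$ be the empirical measure of $n$ draws from $\mathbb P_0$. Define

$$B=\sup_{T\in\mathcal T}\operatorname{osc}T,\qquad d(v)=\|\mathbb P_v-\mathbb P_0\|_{\mathcal T},\qquad \mathfrak R_n=\mathbf E\|\hat{\mathbb P}_n-\mathbb P_0\|_{\mathcal T}.$$

For $A\ge1$, consider three conditions.

- **(B) Boundedness:** $B<\infty$.
- **(S) Sensitivity:** $d(v)\ge A^{-1}B\min\{\|v\|,1\}$ for all $v$.
- **(C) Complexity:** $\mathfrak R_n\le AB\sqrt{p/n}$ for all $n$.

**Theorem 1.** *Let $\mathcal T$ satisfy Assumption 1.*

*(a) If $\mathcal T$ is $(K,\tau)$-optimal, then (B), (S) and (C) hold with $A=12K/\tau$.*

*(b) If (B), (S) and (C) hold, then $\mathcal T$ is $(7A^2,\tau)$-optimal for every $\tau\in(0,1]$. Moreover, with probability at least $1-\delta$, every $\eta\in\mathcal S_1$ satisfies*

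$$\min\{\|\eta-\theta\|,1\}\le3A\left(\epsilon+A\sqrt{\frac pn}+\sqrt{\frac{\log(1/\delta)}{2n}}\right).\tag{3}$$

*Hence a sequence of classes is minimax optimal if and only if (B), (S) and (C) hold with $A$ independent of $p$.*

Part (b) is the classical minimum distance argument. The new part is (a), which shows that no other mechanism survives a positive tolerance. In particular, it confirms the suggestion of Wu et al. (2020) about bounded range. Their suggestion about complexity also follows.

**Corollary 1.** *If $\mathcal T$ satisfies Assumption 1, is $(K,\tau)$-optimal, and has $\mathfrak R_n\le\Gamma B/\sqrt n$ for all $n$, then*

$$K\Gamma\ge\tau\sqrt p/24.$$

*If $\mathcal T$ is the unit ball of a reproducing kernel Hilbert space, this applies with $\Gamma=1$.*

Table 1 collects the standard examples. The failure in its last row follows from the $n^{-1/p}$ lower bound of Dudley (1969).

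Table 1: Conditions that hold with a dimension-free constant.

| Discriminator class | (B) | (S) | (C) |
|---|---|---|---|
| Two-layer sigmoid networks with $\ell_1$-bounded output weights | yes | yes | yes |
| Ball of any bounded translation invariant kernel | yes | no | yes |
| Lipschitz functions | no | – | – |
| Bounded Lipschitz functions | yes | yes | no |

## 4 Structure of Optimal Discriminators

Theorem 1 does not mention networks. We now show that under rotation invariance it leaves little else. For a subspace $V$ with orthogonal projection $P_V$, and $X\sim\mathbb P_0$, put

$$\Pi_VT=\mathbf E\big[T(X)\,\big|\,P_VX,\|X\|\big],\qquad e_k(T)=\inf_{\dim V\le k}\|T-\Pi_VT\|_{L^2}.$$

So $e_k(T)$ is the $L^2(\mathbb P_0)$ distance from $T$ to the functions of the form $\phi(u_1^\top x,\dots,u_k^\top x,\|x\|)$.

**Theorem 2.** *Let $\mathcal T$ satisfy Assumption 1 and be rotation invariant and $(K,\tau)$-optimal. Normalize it so that $B=1$, and let $A=12K/\tau$.*

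*(a) Every $T\in\mathcal T$ satisfies*

$$\sum_{k\ge1}\frac{e_k(T)}{\sqrt k}\le CA,\qquad\text{and hence}\qquad e_k(T)\le\frac{CA}{\sqrt k}\quad\text{for all }k\ge1.\tag{4}$$

*(b) For each $\zeta>0$ there are $m$ and $p_0$, depending only on $A$ and $\zeta$, with the following property. If $p\ge p_0$, every $T\in\mathcal T$ is within $\zeta$ in $L^2(\mathbb P_0)$ of a function*

$$\mathrm{const}+\sum_{i=1}^m w_i(\|x\|)\,\sigma(u_i^\top x+b_i),\qquad \sup|w_i|,\ \|u_i\|,\ |b_i|\le m.$$

By translation invariance, the same holds in $L^2(\mathbb P_\theta)$ with $x-\theta$ in place of $x$.

Barron (1993) showed that networks with $\ell_1$-bounded output weights are approximated by $k$ neurons at rate $k^{-1/2}$. Part (a) runs in the opposite direction: statistical optimality alone forces approximation by $k$ directions at that rate. The next result shows that (4) is sharp already for the class used by Wu et al. (2020).

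**Proposition 2.** *The class $\{\sum_iw_i\sigma(u_i^\top x+b_i):\|w\|_1\le1\}$ satisfies (B), (S) and (C) with an absolute constant. If $p\ge3m$ and $|w_1|\ge\dots\ge|w_m|$, then $T=\sum_{i\le m}w_i\sigma(x_i+1)$ has*

$$e_k(T)\asymp\Big(\sum_{i>k}w_i^2\Big)^{1/2}.$$

Taking $m=2k$ and $w_i=1/m$ gives $e_k(T)\asymp k^{-1/2}$.

The dependence on $\|x\|$ cannot be dropped either. Adding the indicators of all balls preserves (B), (S) and (C), since balls have VC dimension $p+1$. By Lemma 2, the indicator of $\{\|x\|\le\sqrt p\}$ is asymptotically independent of any fixed number of linear forms.

## 5 Rotation Orbits

Condition (C) bounds the metric entropy of the orbit $\{RT:R\in O(p)\}$. Consequently some small ball contains $RT$ for an $e^{-O(p)}$ fraction of rotations. Our main tool determines which functions behave in this way.

In this section and the next, $\mathbb P_0$ may be replaced, in the definitions of $L^2$, $\Pi_V$ and $e_k$, by any rotation invariant probability measure $\mu$ with $\mu(\{0\})=0$. Let $\lambda$ be the Haar probability measure on $O(p)$.

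**Theorem 3.** *Let $p\ge4$, $f,h\in L^2(\mu)$ and $\delta,\Delta>0$. Suppose that*

$$\lambda\{R:\|Rf-h\|_{L^2}\le\delta\}\ge e^{-\Delta}.$$

*Then for each integer $1\le k\le p/2$ there is a subspace $V$ with $\dim V\le k$ and*

$$\left(1-\frac{32\Delta}{kp}-\frac8p\right)\|f-\Pi_Vf\|_{L^2}^2\le\delta^2.$$

The proof has two steps. First we fix the rotations on a few directions, until no further pair of directions is much more constrained than under Haar measure. This density increment idea is borrowed from Göös et al. (2016) and Alweiss et al. (2021).

Next we replace $f$ by its spherical Riesz transform in the remaining directions, a classical isometry from functions to tangent vector fields (Stein, 1970). Matching a function value at a point costs a random rotation only a constant factor in probability. Matching a vector costs a factor $e^{-cp}$, which the first step has ruled out. The vector field must therefore be small. Since the transform is an isometry, no smoothness is needed.

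The conclusion resembles the junta theorem of Friedgut (1998), with orbit entropy in place of total influence. Ellis et al. (2024) prove mixing results for subsets of compact Lie groups of measure at least $\exp(-cp^{1/3})$. Theorem 3 concerns only the action on functions on $\mathbb R^p$, but it remains informative down to measure $\exp(-cp^2)$.

## 6 Adaptation to Equivariant Learning

Let $X_1,\dots,X_n\sim\mu$ be independent, with conditionally independent labels $Y_i\sim\mathrm{Bernoulli}(f(X_i))$. A possibly randomized learner is *rotation equivariant* if replacing each $X_i$ by $RX_i$ turns the law of its output $\hat f$ into that of $R\hat f$. Gradient descent on a fully connected network with Gaussian initialization is an example (Li et al., 2021).

**Theorem 4.** *Let $p\ge4$ and let $f:\mathbb R^p\to[0,1]$ be any Borel function. If a rotation equivariant learner achieves $\|\hat f-f\|_{L^2}\le\delta$ with probability at least $1/2$, then for all $1\le k\le p/2$,*

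$$\delta^2\ge\left(1-\frac{23(n+1)}{kp}-\frac8p\right)e_k(f)^2.$$

Ng (2004) proved an $\Omega(p)$ lower bound for such learners, and Li et al. (2021) proved an $\Omega(p^2)$ bound for a particular quadratic target. Abbe and Boix-Adserà (2022) treat general targets for noisy gradient methods. Theorem 4 holds for every target and places no limit on computation. When $n$ is proportional to $p$, it says that multi-index models, with the norm as an extra input, are all that an equivariant method can learn.

## 7 Concluding Remarks

Three conditions characterize the minimax optimal translation invariant discriminator classes. Under rotation invariance they force each discriminator to be close to a shallow network. This closeness is necessary but not sufficient, since an $L^2$ statement cannot detect a class that memorizes the sample on null sets. Two questions remain.

**Other Symmetry Groups.** The sparse discriminators of Wu et al. (2020) are invariant under signed permutations rather than all rotations. An analogue of Theorem 3 for that group would help describe the optimal classes for sparse means.

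**Nonlinear Objectives.** Our necessary conditions concern the objective (2) with a positive tolerance. They do not cover $f$-GANs whose discriminator outputs stay of constant size, or the exact minimizer of a particular objective.

## A Technical Lemmas

Translation invariance gives $\|\mathbb P_{\eta+v}-\mathbb P_\eta\|_{\mathcal T}=d(v)$. If $B<\infty$, then also $d(v)\le B\cdot\mathsf{TV}(\mathbb P_v,\mathbb P_0)\le B\|v\|$.

**Lemma 1.** *If $\mathcal S_\tau$ is nonempty and contained in $\{\|\eta\|\le r\}$, then $\inf_{\|\eta\|\le r}L(\eta)\le d(v)/\tau$ whenever $\|v\|>2r$.*

*Proof.* Points outside the ball have larger loss than points of $\mathcal S_\tau$, so the infimum over the ball equals $\inf L$. For $\eta$ in the ball, $\eta+v$ lies outside it. Hence $(1+\tau)\inf L<L(\eta+v)\le L(\eta)+d(v)$. Take the infimum over $\eta$. □

**Lemma 2.** *Let $X\sim\mathbb P_0$, $p\ge8$ and $\dim W=j\le p/2$. The law of $(P_WX,\|X\|)$ is within total variation $Cj/\sqrt p$ of the product of its marginals.*

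*Proof.* Write $\|X\|^2=\|P_WX\|^2+\chi$, where $\chi\sim\chi^2_{p-j}$ is independent of $P_WX$. Replacing the first summand by an independent copy produces the product law. The density of $\chi$ is unimodal and at most $C/\sqrt p$, so a shift by $t$ changes its law by at most $C|t|/\sqrt p$. Here $\mathbf E|t|\le2j$. □

For a subspace $V$, let $G_V$ be the group of orthogonal maps fixing $V$ pointwise, and let $\lambda_V$ be its Haar probability measure.

**Lemma 3 (Riesz transform).** *Let $q=p-\dim V\ge2$. There is a linear map $J:L^2(\mu)\to L^2(\mu;\mathbb R^p)$ such that*

1. *$Jf(x)\in V^\perp\cap x^\perp$ for almost every $x$;*
2. *$\|Jf\|_{L^2}=\|f-\Pi_Vf\|_{L^2}$;*
3. *for each $R\in G_V$, $J(Rf)(Rx)=R\,Jf(x)$ for almost every $x$.*

*Proof.* Write $x=y+s\omega$, with $y\in V$, $s>0$ and $\omega$ in the unit sphere $\mathbb S$ of $V^\perp$. Under $\mu$, the variable $\omega$ is uniform and independent of $(y,s)$. Expand $f=\sum_{\ell\ge0}f_\ell$ in spherical harmonics in $\omega$, so that $f_0=\Pi_Vf$. Set

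$$Jf=\sum_{\ell\ge1}\frac{\nabla_{\mathbb S}f_\ell}{\sqrt{\ell(\ell+q-2)}}.$$

Green's identity gives

$$\int_{\mathbb S}\langle\nabla_{\mathbb S}f_\ell,\nabla_{\mathbb S}f_{\ell'}\rangle=\ell(\ell+q-2)\int_{\mathbb S}f_\ell f_{\ell'}.$$

So the series converges in $L^2$ and property 2 holds. The spherical gradient is tangent to $\mathbb S$, which gives property 1. Both the gradient and the harmonic projections commute with $G_V$, which gives property 3. □

**Lemma 4.** *Let $\mathcal T$ be rotation invariant and satisfy (C) with $B=1$. For $T\in\mathcal T$, let $N(\delta)$ be the covering number of $\{RT:R\in O(p)\}$ in $L^2(\mathbb P_0)$. Then*

$$\int_0^\infty\sqrt{\log N(\delta)}\,\mathrm d\delta\le CA\sqrt p.$$

*In particular, $\log N(\delta)\le CA^2p/\delta^2$.*

*Proof.* We use the theorem of Fernique (1975), in the form given in van Handel (2016, Chapter 6). Suppose a group acts transitively on the index set of a centered Gaussian process and preserves its canonical metric. Then the entropy integral is at most $C$ times the expected supremum, understood as the supremum of the expected maxima over finite sets.

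Let $(Z_R)$ be the centered Gaussian process with covariance $\operatorname{Cov}(RT(X),R'T(X))$. All the functions $RT$ have the same mean, so the canonical metric is $\|RT-R'T\|_{L^2}$. Left multiplication preserves it. For a finite set $F$ of rotations, the central limit theorem and Fatou's lemma give

$$\mathbf E\max_{R\in F}|Z_R|\le\liminf_n\sqrt n\,\mathfrak R_n\le A\sqrt p.$$

The last claim follows because $N$ is nonincreasing. □

## B Minimax Optimal Classes

**Proof of Proposition 1.** Identify a regular sample with its empirical measure $Q$. This determines its size $n$, since the smallest atom is $1/n$. Write $|Q|^2=\sum_xQ(\{x\})^2$.

If $Q'\ne Q$ is regular of size $n'$, then $|Q-Q'|^2\ge1/(16n^4)$. Indeed, if $n'\le4n$, some atom differs by at least $1/(nn')$. If $n'>4n$, then $Q'(\operatorname{supp}Q)\le3/4$, and Cauchy–Schwarz gives $|Q-Q'|^2\ge1/(16n)$.

Let $\psi(x)=1-e^{-\|x\|^2}$. Add to the given class the functions

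$$T_Q(x)=\begin{cases}3-|Q|^2+2Q(\{x\}),&x\in\operatorname{supp}Q,\\ -\psi(x-\hat\theta(Q))/(16n^4),&\text{otherwise},\end{cases}$$

one for each regular $Q$. The enlarged class is invariant and has oscillations at most $6$.

For regular data $Q'$,

$$\int T_Q\,\mathrm dQ'\le3+|Q'|^2-|Q-Q'|^2,$$

with equality when $Q=Q'$. Hence for $Q\ne Q'$ we have $-1\le\int T_Q\,\mathrm d(Q'-\mathbb P_\eta)\le3+|Q'|^2$. The original class contributes at most $1$. The supremum in (2) is therefore attained at $T_{Q'}$, and

$$L(\eta)=3+|Q'|^2+\frac{\mathbf E_{\mathbb P_\eta}\psi(X-\hat\theta(Q'))}{16n'^4}.$$

This is uniquely minimized at $\eta=\hat\theta(Q')$. □

**Proof of Theorem 1(a).** Take $\theta=0$.

*Boundedness.* Fix $\epsilon=1/(2K)$. Choose $n$ so large that $r\le1$ and the number $n_0$ of outliers is positive with probability at least $0.9$. For $\mathbb H=\delta_x$,

$$\hat{\mathbb Q}_n-\mathbb P_0=\frac{n_0}n(\delta_x-\mathbb P_0)+\frac1n\sum_{i\text{ clean}}(\delta_{X_i}-\mathbb P_0).$$

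With probability at least $0.9$, the last term has norm at most some $M$ that does not depend on $x$. These two events intersect the event in Definition 1. Fix $v$ with $\|v\|=3$. Lemma 1 gives

$$\frac1n\|\delta_x-\mathbb P_0\|_{\mathcal T}\le M+\frac{d(v)}\tau+\sup_{\|\eta\|\le1}d(\eta).$$

The right side is finite by Assumption 1 and does not depend on $x$. So $B<\infty$.

*Sensitivity.* Fix $v\ne0$, and put $\epsilon=\min\{\|v\|,1\}/(3K)$ and $a=d(v)/\tau$. For large $n$ we have $r\le1$ and $2r<\|v\|$.

Fix $\mathbb H$. For any finite subclass and any $\zeta>0$, Lemma 1 and the law of large numbers provide $\eta$ in the unit ball with $|\int T\,\mathrm d(\mathbb Q-\mathbb P_\eta)|\le a+\zeta$ on that subclass. These conditions are closed in $\eta$. By compactness, a single $\eta$ in the unit ball has $\|\mathbb Q-\mathbb P_\eta\|_{\mathcal T}\le a$.

Fix $T\in\mathcal T$ and let $F(t)=\mathbf E_{\mathbb P_t}T$. Testing against the translates of $T$ gives

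$$\big|(1-\epsilon)F(t)+\epsilon\,\mathbf E_{\mathbb H}T(t+X)-F(t+\eta)\big|\le a\quad\text{for all }t.\tag{5}$$

First take $\mathbb H=\delta_x$. Then $(1-\epsilon)F(t)+\epsilon T(t+x)\le\sup F+a$ for all $t$ and $x$. Taking suprema, and arguing in the same way for infima,

$$\sup T-\sup F\le a/\epsilon,\qquad\inf F-\inf T\le a/\epsilon.\tag{6}$$

Next take $\mathbb H=\mathcal N(0,s^2I_p)$. The function $G(t)=\mathbf E_{\mathbb H}T(t+X)$ is $(B/s)$-Lipschitz, so (5) yields

$$|F(t+\eta)-G(t+\eta)|\le(1-\epsilon)|F(t)-G(t)|+a+B/s.$$

Taking the supremum over $t$ gives $\epsilon\sup|F-G|\le a+B/s$. Hence, for any $t$ and $t'$,

$$|F(t)-F(t')|\le\frac{2(a+B/s)}\epsilon+\frac{B\|t-t'\|}s.$$

Letting $s\to\infty$ shows that $\operatorname{osc}F\le2a/\epsilon$. Together with (6), this gives $B\le4a/\epsilon$, which is (S) with $A=12K/\tau$.

*Complexity.* Take $\epsilon=0$, so that $r=K\sqrt{p/n}$. If $r>1$, then $\mathfrak R_n\le B\le Br$. Otherwise apply Lemma 1 with $\|v\|=3r$. With probability at least $2/3$,

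$$\|\hat{\mathbb P}_n-\mathbb P_0\|_{\mathcal T}\le3Br/\tau+Br.$$

By McDiarmid's inequality, the left side exceeds $\mathfrak R_n-B/\sqrt n$ with probability at least $1-e^{-2}$. The two events intersect, so $\mathfrak R_n\le5Br/\tau$. □

**Proof of Theorem 1(b).** Replacing an outlier by a fresh clean draw changes $L(\theta)$ by at most $B/n$. Therefore $\mathbf EL(\theta)\le\epsilon B+\mathfrak R_n$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$L(\theta)\le B\left(\epsilon+A\sqrt{p/n}+\sqrt{\log(1/\delta)/(2n)}\right).$$

Every $\eta$ with $L(\eta)\le2L(\theta)$ has $d(\eta-\theta)\le3L(\theta)$, so (S) gives (3) for all such $\eta$.

Take $\delta=1/3$. The right side of (3) is then at most $6A^2(\sqrt{p/n}+\epsilon)$, which is less than $r\le1$ when $K=7A^2$. In that case the continuous function $L$ has a bounded nonempty sublevel set, so it attains its minimum. Thus $\emptyset\ne\mathcal S_\tau\subset\mathcal S_1$. □

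**Proof of Corollary 1.** Let $\bar X$ be the mean of a clean sample from $\mathbb P_0$, and let $\bar X'$ be an independent copy. The mean is independent of the residuals, so $X_i'=X_i-\bar X+\bar X'$ is again a clean sample. By translation invariance, its empirical measure satisfies

$$\|\hat{\mathbb P}_n'-\mathbb P_0\|_{\mathcal T}=\|\hat{\mathbb P}_n-\mathbb P_{\bar X-\bar X'}\|_{\mathcal T}.$$

The triangle inequality gives $\mathbf E\,d(\bar X-\bar X')\le2\Gamma B/\sqrt n$. Apply (S), multiply by $\sqrt n$, and let $n\to\infty$. This yields $\sqrt2\,\mathbf E\|X_1\|\le2A\Gamma$. Since $\mathbf E\|X_1\|\ge\sqrt{p/2}$ and $A=12K/\tau$, the first claim follows.

For a kernel with feature map $\Phi$, we have $B=\sup_{x,y}\|\Phi(x)-\Phi(y)\|$ and

$$\mathfrak R_n^2\le\frac1{2n}\mathbf E\|\Phi(X_1)-\Phi(X_2)\|^2\le\frac{B^2}n.\qquad\square$$

## C Rotation Orbits

**Proof of Theorem 3.** Put $\beta=\Delta/k$ and fix $0<\zeta<\min\{\beta,0.15\}$.

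*Step 1: choosing the subspace.* Define

$$M=\sup_{V,\,g}\ e^{-\beta\dim V}\,\lambda_V\{R\in G_V:\|Rf-g\|_{L^2}\le\delta\},$$

where $V$ ranges over all subspaces and $g$ over $L^2(\mu)$. The hypothesis gives $e^{-\Delta}\le M\le1$.

Choose $(V,g)$ with value at least $e^{-\zeta}M$. Let $\mathcal A\subset G_V$ be the corresponding closed set of rotations, and let $\nu$ be $\lambda_V$ conditioned on $\mathcal A$. Since $\lambda_V(\mathcal A)\le1$, we have $\beta\dim V\le\Delta+\zeta<\beta(k+1)$. So $\dim V\le k$.

Let $W\supset V$ satisfy $\dim W\le\dim V+2$. For $R\in G_V$ and $S\in G_W$, we have $RS\in\mathcal A$ exactly when $\|Sf-R^{-1}g\|_{L^2}\le\delta$. By the definition of $M$,

$$\lambda_W\{S:RS\in\mathcal A\}\le Me^{\beta\dim W}\le e^{2\beta+\zeta}\lambda_V(\mathcal A).$$

Now let $\varphi\ge0$ be a Borel function on $G_V$ that depends only on the restriction of $R$ to $W$. Then $\varphi(RS)=\varphi(R)$ for $S\in G_W$. Invariance of $\lambda_V$ gives

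$$\int\varphi\,\mathrm d\nu=\int\varphi(R)\,\frac{\lambda_W\{S:RS\in\mathcal A\}}{\lambda_V(\mathcal A)}\,\mathrm d\lambda_V(R)\le e^{2\beta+\zeta}\int\varphi\,\mathrm d\lambda_V.\tag{7}$$

*Step 2: passing to vector fields.* Apply Lemma 3 to $V$. Choose Borel versions $a=Jf$ and $b=Jg$ that satisfy property 1 everywhere. For each $R\in\mathcal A$, properties 2 and 3 give

$$\int\|Ra(x)-b(Rx)\|^2\,\mathrm d\mu(x)=\|J(Rf-g)\|_{L^2}^2\le\delta^2.\tag{8}$$

*Step 3: a bound at a single point.* Fix $x\notin V$ with $a(x)\ne0$. Let $c(R)$ be the cosine of the angle between $Ra(x)$ and $b(Rx)$, with $c(R)=0$ if $b(Rx)=0$. Then

$$\|Ra(x)-b(Rx)\|^2\ge\|a(x)\|^2\big(1-c(R)^2\big).\tag{9}$$

Under $\lambda_V$, condition on $Rx$. This fixes $b(Rx)$. The vector $Ra(x)/\|a(x)\|$ remains uniform on the unit sphere of $V^\perp\cap(Rx)^\perp$. That space has dimension $m=p-\dim V-1\ge p/4$.

For a uniform unit vector $u\in\mathbb R^m$,

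$$\mathbf Eu_1^{2j}=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)}\le\frac{(2j-1)!!}{m^j}.$$

Comparing power series with those of a standard Gaussian $Z$ gives

$$\int e^{mc^2/4}\,\mathrm d\lambda_V\le\mathbf Ee^{Z^2/4}=\sqrt2.$$

The function $c$ depends only on the restriction of $R$ to $W=V+\operatorname{span}\{x,a(x)\}$. Jensen's inequality and (7) therefore give

$$\int c^2\,\mathrm d\nu\le\frac4m\left(2\beta+\zeta+\tfrac12\log2\right)\le\frac{32\Delta}{kp}+\frac8p.$$

Integrate (9) against $\nu$ and then against $\mu$. By (8) and Tonelli's theorem,

$$\delta^2\ge\left(1-\frac{32\Delta}{kp}-\frac8p\right)\|a\|_{L^2}^2.$$

Since $\|a\|_{L^2}=\|f-\Pi_Vf\|_{L^2}$, the proof is complete. □

## D Structure of Optimal Discriminators

**Proof of Theorem 2(a).** Write $e_k=e_k(T)$. This sequence is nonincreasing, at most $1$, and zero for $k\ge p$. We may therefore assume $p\ge32$. Condition (C) holds by Theorem 1, so Lemma 4 applies.

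Let $k\le p/2$ and suppose $\log N(\delta)\le kp/64$. Then one covering ball contains $RT$ for a set of rotations of measure at least $e^{-kp/64}$. Theorem 3 gives $e_k\le2\delta$. It follows that

$$\sqrt{\log N(\delta)}\ge\frac{\sqrt p}8\sum_{k\le p/2}\big(\sqrt k-\sqrt{k-1}\big)\mathbf 1\{\delta<e_k/2\}.$$

Integrating over $\delta$ and using Lemma 4,

$$\frac{\sqrt p}{32}\sum_{k\le p/2}\frac{e_k}{\sqrt k}\le CA\sqrt p.$$

By monotonicity, the terms with $p/2<k<p$ at most double the sum. Finally, $\sqrt k\,e_k\le\sum_{j\le k}e_j/\sqrt j$. □

**Proof of Theorem 2(b).** Subtract a constant so that $0\le T\le1$, and put $\delta=\zeta/9$. The parameters $k,\Lambda,\alpha,\rho,\ell_0,m$ below depend only on $A$ and $\delta$, as does the meaning of "large $p$".

By part (a), there is a $k$-dimensional subspace $V$ such that $h=\Pi_VT$ satisfies $\|T-h\|_{L^2}\le\delta$. Write $h(x)=\phi(Ux,\|x\|)$, where $0\le\phi\le1$ and the rows of $U$ are an orthonormal basis of $V$.

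*Step 1: a rotation that nearly fixes $h$ but moves $V$.* By Lemma 4, $N(\delta)\le e^{\Lambda p}$ for some $\Lambda\ge1$. If $RT$ and $R_0T$ lie in the same covering ball, then $\|R_0^{-1}RT-T\|_{L^2}\le2\delta$. Hence

$$\lambda\{R:\|Rh-h\|_{L^2}\le4\delta\}\ge e^{-\Lambda p}.$$

Put $\alpha=e^{-2\Lambda}/3$ and $\rho=\sqrt{1-\alpha^2}$. Take $\alpha$-nets of the unit sphere and of the unit ball of $V$, each of size at most $(3/\alpha)^k$. Suppose the spectral norm of $URU^\top$ exceeds $\rho$. Then $R$ maps some unit vector of $V$ to within $\alpha$ of $V$. So $\|Rv_0-v_1\|\le3\alpha$ for some $v_0$ in the first net and $v_1$ in the second.

A ball of radius $t$ contains at most a fraction $t^{p-1}$ of the unit sphere, by monotonicity of the surface area of convex bodies. These rotations therefore have measure at most $(3/\alpha)^{2k}(3\alpha)^{p-1}$, which is less than $e^{-\Lambda p}$ for large $p$. We can thus fix $R$ such that $\|Rh-h\|_{L^2}\le4\delta$ and $URU^\top$ has spectral norm at most $\rho$.

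*Step 2: low degree.* The standard Gaussian vectors $Y=UX$ and $Y'=UR^\top X$ have cross-covariance $URU^\top$. They are functions of a projection of $X$ of rank at most $2k$. Let $s$ be an independent copy of $\|X\|$. By Lemma 2, for large $p$,

$$\mathbf E\big(\phi(Y,s)-\phi(Y',s)\big)^2\le18\delta^2.$$

Expand $\phi=\sum_\ell\phi_\ell$ by Hermite degree in its first argument. Terms of different degrees are uncorrelated, and

$$\mathbf E\,\phi_\ell(Y,s)\phi_\ell(Y',s)\le\rho^\ell\,\mathbf E\phi_\ell(Y,s)^2.$$

Hence $\sum_\ell(1-\rho^\ell)\mathbf E\phi_\ell^2\le9\delta^2$. Choose $\ell_0$ with $\rho^{\ell_0}\le3/4$. The part of $\phi$ of degree at least $\ell_0$ then has norm at most $6\delta$.

*Step 3: the network.* The remaining part is a combination of a fixed finite list of orthonormal Hermite polynomials in $k$ variables. Its coefficients are functions of $s$ bounded by $1$. Finite sigmoid networks are dense in $L^2(\mathcal N(0,I_k))$ (Hornik, 1991). Approximating each polynomial on the list gives

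$$\psi(y,s)=\sum_{i\le m}w_i(s)\sigma(v_i^\top y+b_i),\qquad\sup|w_i|,\ \|v_i\|,\ |b_i|\le m,$$

with $\mathbf E(\phi(Y,s)-\psi(Y,s))^2\le49\delta^2$.

Since $|\phi-\psi|\le1+m^2$, Lemma 2 lets us replace $s$ by $\|X\|$ for large $p$, raising the error to at most $8\delta$. Set $u_i=U^\top v_i$. The resulting network is within $9\delta=\zeta$ of $T$. □

**Proof of Proposition 2.** The class has $B=1$. Each neuron is an average of halfspace indicators, because $\sigma$ is a distribution function. Halfspaces have VC dimension $p+1$, which gives (C). For $Z\sim\mathcal N(0,1)$ and $t\in[0,1]$,

$$\mathbf E\sigma'(t+Z)\ge\sigma'(2)\Pr(|Z|\le1)\ge1/15.$$

The neuron with $u=v/\|v\|$ and $b=0$ therefore gives (S).

The upper bound on $e_k(T)$ follows by keeping the first $k$ coordinates. For the lower bound, let $k<m$ and define

$$\mathcal M(f)=\mathbf E[f(X)(XX^\top-I)].$$

Then $\|\mathcal M(f)\|_F\le\sqrt2\|f\|_{L^2}$, and $\mathcal M(T)=c\operatorname{diag}(w,0)$ with $c=\mathbf E\sigma''(Z+1)$. We have $c<0$, because $\sigma''$ is odd and negative on $(0,\infty)$.

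If $\dim V\le k$, the matrix $\mathcal M(\Pi_VT)$ commutes with $G_V$. So it equals $tI$ plus a matrix of rank at most $k$, for some real $t$. By the Eckart–Young theorem, $\|\mathcal M(T-\Pi_VT)\|_F^2$ is at least the sum of the squared diagonal entries of $\mathcal M(T)-tI$ after the $k$ largest are deleted.

At least $m-k$ terms $(cw_i-t)^2$ and at least $m$ terms $t^2$ survive. Pair them and use $(cw_i-t)^2+t^2\ge c^2w_i^2/2$. This gives $e_k(T)^2\ge\frac{c^2}4\sum_{i>k}w_i^2$. □

## E Adaptation

**Proof of Theorem 4.** By equivariance, the learner achieves error at most $\delta$ with probability at least $1/2$ on each target $Rf$. Draw $R$ from $\lambda$, independently of the inputs and of the learner's random seed. Fix inputs and a seed for which the conditional success probability is at least $1/2$.

The output now depends only on the labels, so it takes at most $2^n$ values. One of these values $h$ must satisfy

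$$\lambda\{R:\|Rf-h\|_{L^2}\le\delta\}\ge2^{-n-1}.$$

Apply Theorem 3 with $\Delta=(n+1)\log2$, and note that $32\log2<23$. □
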